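# How many labels keep unlabelled data from hurting: a characterization of monotone semi-supervised learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mai and Couillet [1] give a semi-supervised method whose asymptotic accuracy on Gaussian mixtures improves with both labelled and unlabelled data. We determine, for binary classification with randomized rules, how many labels a learner needs if its expected error must never increase with either sample size, under any distribution. Take any family of distributions with densities, and error levels to be reached on them from unlimited unlabelled data. The number of labels required is the logarithm of a quantity that we call the depth, up to factors and terms depending only on the accuracy, and a constant rescaling of the accuracy. A finite-sample counterpart turns approximately monotone learners into exactly monotone ones, with a number of labels independent of the amount of unlabelled data. Balanced two-Gaussian mixtures have depth at most 2 in every dimension. So does spectral clustering with centered similarities, for a fixed kernel and a simple leading eigenvalue. The maximum margin and cluster assumptions in $\mathbb R^p$, $p\ge2$, need one label without monotonicity, but respectively $\Theta(p)$ and infinitely many with it. In these two cases, too small a budget forces degradation even on distributions that satisfy the assumption exactly.

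*Index Terms*— semi-supervised learning, monotone learning, label complexity, cluster assumption.

## 1. INTRODUCTION

A semi-supervised learner relies on an assumption that links the classes to the distribution of the data vectors. One would like it to profit from unlabelled data when the assumption holds, and never to be harmed by them. Many methods miss the second goal [3, 4]. Mai and Couillet [1, 2] take improvement with both kinds of data as the requirement that a sound method should meet. They show that graph regularization with centered similarities meets it on Gaussian mixtures, in the large dimensional limit and with a suitably tuned parameter. This article asks which assumptions allow the error to be non-increasing at all sample sizes and under all distributions, and at what cost in labels.

In supervised learning, monotonicity is always affordable. Pestov [5] built a monotone universally consistent rule, and Bousquet et al. [6] showed that every classification rule can be made monotone at a vanishing cost (see also [7]). Their method checks each new candidate on fresh labels, which are unavailable when only the unlabelled sample grows. Work on safe semi-supervised learning mostly compares a learner with its supervised version, for a surrogate loss or under a model [8, 9]. Without monotonicity, the label complexity for a known marginal distribution is described by covering numbers [11], and very few labels may suffice [10]. The gap between knowing and sampling the marginal is studied in [12, 13]. To our knowledge, no characterization was available under the monotonicity requirement.

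We obtain three results for binary classification.

* **A characterization (Theorem 1).** For families of distributions with densities and unlimited unlabelled data, the label complexity of monotone learning at accuracy $\varepsilon$ lies between $\log_2(\varepsilon D_{4\varepsilon})$ and $C\varepsilon^{-4}\log(D_{\varepsilon/4}/\varepsilon)$. The depth $D_\varepsilon$ counts the incompatible answers that the assumption can demand along a chain of ever smaller perturbations of the marginal.
* **A finite-sample conversion (Theorem 2).** A learner with $n$ labels that is never harmed by more than $\varepsilon$ can be replaced by one that is never harmed at all. The cost is $O(\varepsilon)$ in error, $O_\varepsilon(n)$ labels, and $O_{n,\varepsilon}(m\log\log m)$ unlabelled points in place of $m$. No density is needed.
* **A separation of the classical assumptions (Theorems 3 and 4).** The Gaussian model of [1] and the unsupervised end of its algorithm need a number of labels independent of the dimension. The maximum margin assumption needs $\Theta(p)$ labels, the same order as with no unlabelled data. Under the cluster assumption, every learner that reaches a small error with a fixed number of labels oscillates between small error and near chance level on some distribution satisfying the assumption. This happens already in the plane.

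Several ideas are borrowed. The counting argument of Lemma 1 is that of Benedek and Itai [11]. Orienting a classifier by a vote, and holding back some accuracy to pay for later errors, come from [6]. Our topology is that of Le Cam and Schwartz [14]. The link between open sets and sequential verification appears in [15], and Genin [16] studies hypothesis selection rules whose chance of being right never drops by much. Forcing reversals by nested perturbations is familiar from inductive inference [17, 18]. We also use online gradient descent [19], its role in building simulators [20], and the device of running a learner on all labellings of a sample [21].

Section 2 sets up the problem. Section 3 defines the depth, presents the learner and proves the two general theorems. Section 4 applies them to the classical assumptions.

## 2. BACKGROUND

### 2.1. Monotone semi-supervised learning

A data law is a pair $(\mu,\eta)$, where $\mu$ is the distribution of $x\in\mathbb R^p$ and the measurable function $\eta:\mathbb R^p\to[-1,1]$ gives the conditional mean of the label $y\in\{-1,1\}$. A *classifier* is a measurable $g:\mathbb R^p\to[-1,1]$, which predicts $1$ with probability $(1+g(x))/2$. Its error is

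$$\mathcal E(g;\mu,\eta)=\tfrac12\big(1-\langle \eta,g\rangle_\mu\big),\qquad \langle \eta,g\rangle_\mu=\int \eta g\,d\mu .$$

A *learner* $A$ maps $n$ labelled points and a sequence $U$ of $m$ unlabelled points to a classifier, in a jointly measurable way. The sizes $n,m$ are the $n_{[l]},n_{[u]}$ of [1]. Any internal randomness can be averaged into the output. On independent data, the expected error $R_A(n,m;\mu,\eta)$ satisfies

$$1-2R_A=\mathbb E\Big[\eta(x_0)\sum_{y\in\{-1,1\}^n}\ \prod_{i=1}^n\frac{1+y_i\eta(x_i)}2\ A\big((x_i,y_i)_{i\le n},U\big)(x_0)\Big].\tag{1}$$

Here $(x_0,\dots,x_n,U)$ consists of $n+m+1$ independent draws from $\mu$, which we call a *block*. The quantity in brackets lies in $[-1,1]$.

The learner is **monotone** if $R_A(n,m;\mu,\eta)$ is non-increasing in $n$ and in $m$ for every $(\mu,\eta)$. With $n$ fixed, it is **$\varepsilon$-monotone at $\mu$** if

$$R_A(n,m';\mu,\eta)\le R_A(n,m;\mu,\eta)+\varepsilon\quad\text{for all }\eta\text{ and all }m\le m'.$$

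A *specification* $\mathcal S$ is a nonempty set of triples $(\mu,\eta,t)$, where the target $t$ is at least the Bayes error of $(\mu,\eta)$. For instance, $t$ may be the Bayes error on a statistical model, or the limiting error of a given algorithm. A learner *meets $\mathcal S$ within $\varepsilon$ with $n$ labels* if

$$\limsup_{m\to\infty}R_A(n,m;\mu,\eta)\le t+\varepsilon\quad\text{for all }(\mu,\eta,t)\in\mathcal S .$$

We write $n^*(\varepsilon)$ for the least $n$ with which some monotone learner does so, and $n^*(\varepsilon)=\infty$ if there is none. Accuracy is thus demanded on $\mathcal S$ only, while monotonicity is demanded everywhere. Let $\mathcal M$ be the set of marginals $\mu$ occurring in $\mathcal S$.

**Assumption 1.** *All elements of $\mathcal M$ have densities with respect to one $\sigma$-finite Borel measure.*

Throughout, $d(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$ is the total variation distance, $\operatorname{clip}$ is truncation to $[-1,1]$, and $C$ denotes absolute constants.

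### 2.2. The limit imposed by a fixed marginal

For functions $\eta_1,\dots,\eta_N$ and levels $\tau_1,\dots,\tau_N$, put

$$S_\mu\big((\eta_j,\tau_j)_{j\le N}\big)=\max_g\ \#\{j:\mathcal E(g;\mu,\eta_j)\le\tau_j\}.$$

This is the largest number of these $N$ problems that one classifier solves.

**Lemma 1.** *Let $\theta\in(0,1]$. If $R_A(n,m;\mu,\eta_j)\le\tau_j-\theta$ for all $j\le N$, then $S_\mu((\eta_j,\tau_j)_{j\le N})\ge\theta2^{-n}N$.*

*Proof.* Under $(\mu,\eta_j)$, the output has error at most $\tau_j$ with probability at least $\theta$. This is trivial if $\tau_j\ge1$. Otherwise Markov's inequality bounds the complementary probability by $1-\theta/\tau_j\le1-\theta$. Given the sample points, there are at most $2^n$ possible outputs, and each solves at most $S_\mu$ problems. Summing over $j$ gives $\theta N\le2^nS_\mu$. ∎

## 3. PROPOSED METHOD

### 3.1. The depth of a specification

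Call *basic* the finite intersections of sets

$$\Big\{\nu\in\mathcal M:\int\varphi\,d\nu^{\otimes k}>0\Big\},\qquad k\ge1,\ \varphi\text{ bounded and measurable},\tag{2}$$

and call *open* their unions. By (1), the maps $\nu\mapsto\mathcal E(g;\nu,\eta)$ and $\nu\mapsto R_A(n,m;\nu,\eta)$ are continuous for this topology. Every open set is also open in $\mathcal M$ for the distance $d$.

Consider the following game of $N$ rounds, starting from $O_0=\mathcal M$. In round $j$:

1. Nature chooses $(\mu_j,\eta_j,t_j)\in\mathcal S$ with $\mu_j\in O_{j-1}$.
2. The Statistician replies with an open set $O_j$ such that $\mu_j\in O_j\subset O_{j-1}$.

At the end, all $N$ problems are evaluated under the last marginal, and Nature scores

$$N\big/S_{\mu_N}\big((\eta_j,t_j+\varepsilon)_{j\le N}\big).$$

The denominator is at least $1$, since the last problem is solvable.

**Definition.** The *depth* $D_\varepsilon\in[1,\infty]$ of $\mathcal S$ is the supremum of the scores that Nature can guarantee, over all $N$ and all her strategies.

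With a single marginal the Statistician has no choice, and the depth is a fractional packing number. In general it also counts answers that belong to different marginals, provided that each can be reached from the previous one by an arbitrarily small perturbation.

### 3.2. Learning from a growing list

A *list rule of size $L$* maps the first $m$ unlabelled points, measurably, to an ordered list $F_m$ of between $1$ and $L$ classifiers. The list $F_{m+1}$ must be obtained from $F_m$ by appending zero or more entries. Labels are used only to choose from the list.

Fix $\theta\in(0,1/2]$ and put $u=\theta/4$. Let $s$ be the least odd integer with $2Le^{-su^2/2}\le u/L^2$, so that $2s\le C\theta^{-2}\log(L/\theta)$.

---

**Algorithm 1** Monotone selection from a growing list

1. **Input:** $n$ labelled points and the list $F_m=(g_1,\dots,g_k)$.
2. If $n<2s$, return the classifier $0$.
3. Let $\hat a_j$ be the mean of $y\,g_j(x)$ over the first $s$ labelled points.
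4. Set $J_1=1$. For $j\ge2$, set $J_j=j$ if $|\hat a_j|>|\hat a_{J_{j-1}}|+2u$, and $J_j=J_{j-1}$ otherwise.
5. Draw the predictions of each $g_j$ on the next $s$ labelled points. Set $\sigma_j=1$ if most are correct, and $\sigma_j=-1$ otherwise.
6. **Output:** $(1-u)\,\sigma_{J_k}g_{J_k}+\dfrac{uk}{L^2}\displaystyle\sum_{j\le k}\sigma_jg_j$.

---

**Lemma 2.** *For every list rule of size $L$, Algorithm 1 is a monotone learner. For $n\ge2s$, its expected error is at most $\mathbb E\min_{g\in F_m}\mathcal E(g;\mu,\eta)+\theta$.*

*Proof.* The output takes values in $[-1,1]$ because $k\le L$. Condition on the unlabelled sequence and put $a_j=\langle\eta,g_j\rangle_\mu$. Then $a_j\mathbb E\sigma_j=b(|a_j|)$, where

$$b(a)=a\Big(2\,\mathbb P\big(\mathrm{Bin}(s,\tfrac{1+a}2)>\tfrac s2\big)-1\Big).$$

On $[0,1]$ the function $b$ is non-negative and non-decreasing. Hoeffding's inequality and $su^2\ge4$ give $b(a)\ge a-2ae^{-sa^2/2}\ge a-u$. Steps 3 and 5 use independent data, so the expected error with $k$ entries is $(1-W_k)/2$, where

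$$W_k=(1-u)\,\mathbb E\,b(|a_{J_k}|)+\frac{uk}{L^2}\sum_{j\le k}b(|a_j|)\ \ge0 .$$

The inequality $W_k\ge0$ gives monotonicity in $n$.

Outside an event of probability at most $u/L^2$, we have $|\hat a_j-a_j|\le u$ for all $j\le k$. In that case $|a_{J_k}|\ge|a_{J_{k-1}}|$ and $|a_{J_k}|\ge\max_{j\le k}|a_j|-4u$.

Let $b^*=\max_{j<k}b(|a_j|)$. From $k-1$ to $k$, the first term of $W$ falls by at most $ub^*/L^2$, and the second rises by at least $ub^*/L^2$. Hence $W_k\ge W_{k-1}$, which gives monotonicity in $m$. The same estimates give $W_k\ge\max_{j\le k}|a_j|-7u$, and the error bound follows. ∎

The next construction keeps the lists short. Let $K=\lceil\theta^{-2}\rceil$, and define

$$G(\emptyset)=0,\qquad G(\eta_1,\dots,\eta_i)=\operatorname{clip}\big(G(\eta_1,\dots,\eta_{i-1})+\theta\eta_i\big).$$

Let $\mathcal F(\eta_1,\dots,\eta_j)$ be the set of values of $G$ on all subsequences of $(\eta_1,\dots,\eta_j)$ of length less than $K$. It has at most $(j+1)^K$ elements, grows with $j$, and does not depend on any marginal.

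**Lemma 3.** *Suppose that $\mathcal E(g;\mu,\eta_j)\ge\tau_j+\theta$ for all $j\le N$ and all $g\in\mathcal F(\eta_1,\dots,\eta_{j-1})$. Then $S_\mu((\eta_j,\tau_j)_{j\le N})\le K-1$.*

*Proof.* Suppose that one classifier $g$ solves problems $j_1<\dots<j_K$, and put $G_i=G(\eta_{j_1},\dots,\eta_{j_i})$. Since $G_{i-1}\in\mathcal F(\eta_1,\dots,\eta_{j_i-1})$, we have $\langle\eta_{j_i},g-G_{i-1}\rangle_\mu\ge2\theta$. Clipping does not increase the distance to $g$, so

$$\|g-G_i\|_\mu^2\le\|g-G_{i-1}\|_\mu^2-4\theta^2+\theta^2 .$$

Summing gives $3\theta^2K\le\|g\|_\mu^2\le1$, a contradiction. ∎

### 3.3. Performance analysis with unlimited unlabelled data

**Theorem 1.** *Let $\mathcal S$ be a specification and $\varepsilon\in(0,1/2]$.*

*(i) If a learner with $n$ labels meets $\mathcal S$ within $\varepsilon$ and is $\varepsilon$-monotone at every $\mu\in\mathcal M$, then $n\ge\log_2(\varepsilon D_{4\varepsilon})$.*

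*(ii) Under Assumption 1, if $D_{\varepsilon/4}<\infty$, then Algorithm 1 with a suitable list rule meets $\mathcal S$ within $\varepsilon$ with at most $C\varepsilon^{-4}\log(D_{\varepsilon/4}/\varepsilon)$ labels.*

*In particular, under Assumption 1,*

$$\log_2(\varepsilon D_{4\varepsilon})\ \le\ n^*(\varepsilon)\ \le\ C\varepsilon^{-4}\log\frac{D_{\varepsilon/4}}{\varepsilon},$$

*and $n^*(\varepsilon)$ is finite for every $\varepsilon$ if and only if $D_\varepsilon$ is finite for every $\varepsilon$.*

The lower bound expresses that a monotone learner cannot forget. Once it is able to learn a labelling, it must remain able to, even if further unlabelled data rule that labelling out under the assumption. The upper bound shows that this is the only obstruction.

*Proof of (i).* After Nature's move in round $j$, the Statistician picks $m_j$ with $R_A(n,m_j;\mu_j,\eta_j)<t_j+2\varepsilon$ and replies

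$$O_j=O_{j-1}\cap\{\nu:R_A(n,m_j;\nu,\eta_j)<t_j+2\varepsilon\}.$$

The last marginal $\mu_N$ lies in every $O_j$. With $m=\max_jm_j$, the $\varepsilon$-monotonicity at $\mu_N$ gives $R_A(n,m;\mu_N,\eta_j)\le t_j+3\varepsilon$ for all $j$. Lemma 1 with $\tau_j=t_j+4\varepsilon$ and $\theta=\varepsilon$ bounds the score at accuracy $4\varepsilon$ by $2^n/\varepsilon$. This holds against every strategy of Nature, so $D_{4\varepsilon}\le2^n/\varepsilon$. ∎

*Proof of (ii).* Put $\theta=\varepsilon/4$, $K=\lceil\theta^{-2}\rceil$ and $N=\lceil KD_\theta\rceil$.

*Step 1: a strategy for the Statistician.* Call Nature's move in round $j$ *new* if

$$\mathcal E(g;\mu_j,\eta_j)>t_j+2\theta\quad\text{for all }g\in\mathcal F(\eta_1,\dots,\eta_{j-1}).\tag{3}$$

Suppose that Nature had a strategy producing $N$ consecutive new moves against all replies. The finitely many strict inequalities (3) remain true when $\mu_j$ is replaced by any $\nu$ in an open set $V_j\ni\mu_j$. Let her follow this strategy while treating each reply $O_j$ as if it were $O_j\cap V_1\cap\dots\cap V_j$. Then (3) holds for every $j$ with $\mu_N$ in place of $\mu_j$. By Lemma 3 with $\tau_j=t_j+\theta$, she scores at least $N/(K-1)>D_\theta$ at accuracy $\theta$, which is impossible.

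The game has bounded length and perfect information. By backward induction, the Statistician therefore has a strategy against which Nature cannot make $N$ consecutive new moves. Fix one.

*Step 2: a countable tree.* Each node $v$ will be a sequence of new moves played against this strategy, with the empty sequence as root. Let $O_v$ be the Statistician's last reply, or $\mathcal M$ at the root. Let $\mathcal F_v$ be the set $\mathcal F$ built from the moves of $v$.

For each new move available at $v$, choose a basic set that contains its marginal and is contained in the Statistician's reply to it. By Assumption 1, $(\mathcal M,d)$ is a separable metric space. Countably many of these basic sets therefore have the same union as all of them. The corresponding moves define the children $w$ of $v$, with basic sets $B_w\subset O_w$.

The resulting tree is countable and has height less than $N$. Moreover,

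$$\text{the marginal of every new move available at }v\text{ lies in }B_w\text{ for some child }w\text{ of }v.\tag{4}$$

*Step 3: certification.* Number the nodes other than the root, and give the $i$-th one the budget $\delta_i=\theta2^{-i}$. For each inequality (2) defining its basic set, cut the unlabelled sequence into consecutive $k$-tuples. Declare the inequality verified as soon as, for some $q$, the mean of $\varphi$ over the first $q$ tuples exceeds

$$\|\varphi\|_\infty\sqrt{2\log\big(q(q+1)/\delta_i\big)/q}.$$

A node is *certified* once all its inequalities are verified.

Let the data have marginal $\mu\in\mathcal M$. If $\mu\in B_w$, then $w$ is eventually certified almost surely, by the law of large numbers. If $\mu\notin B_w$, Hoeffding's inequality and a union bound over $q$ show that the probability of ever certifying $w$ is at most its budget. With probability at least $1-\theta$, the nodes eventually certified are thus exactly those with $\mu\in B_w$.

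*Step 4: the list rule.* Start at the root. After reading the $m$-th unlabelled point, move to the certified child with the smallest number not exceeding $m$, if there is one. The list consists of $\mathcal F_v$ for the current node $v$, with new elements appended at each move. Whatever the data, this is a list rule of size $L=N^K$.

Now fix $(\mu,\eta,t)\in\mathcal S$. The walk stops at some node $v$. On the event of Step 3, we have $\mu\in O_v$, and $\mu\notin B_w$ for every child $w$ of $v$. The triple $(\mu,\eta,t)$ is then an available move at $v$, and by (4) it is not new. So $\mathcal F_v$ contains a classifier with error at most $t+2\theta$. By dominated convergence,

$$\lim_{m\to\infty}\mathbb E\min_{g\in F_m}\mathcal E(g;\mu,\eta)\le t+3\theta .$$

Lemma 2 gives a monotone learner with limiting error at most $t+4\theta$. It uses $C\theta^{-2}\log(N^K/\theta)\le C\varepsilon^{-4}\log(D_\theta/\varepsilon)$ labels. ∎

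### 3.4. Performance analysis at finite sample sizes

Theorem 1 gives no rate in $m$, and its tree is not explicit. When an approximately monotone learner is at hand, the list can be built explicitly from it, with a rate and without Assumption 1.

**Theorem 2.** *For every learner $A$, every $n\ge1$ and every $\varepsilon\in(0,1/2]$, there is a monotone learner $M$, using $A$ as a black box, with the following property. If $A$ with $n$ labels is $\varepsilon$-monotone at $\mu$, then for all $\eta$ and all $m\ge1$,*

$$R_M(n',m';\mu,\eta)\le R_A(n,m;\mu,\eta)+11\varepsilon$$

*whenever*

$$n'\ge C\varepsilon^{-4}\big(n+\log(1/\varepsilon)\big),\qquad m'\ge Cn^4\varepsilon^{-7}\,m\log\log(m+3).$$

The number of labels is linear in $n$ and depends on neither $m$ nor $p$. The main step is to decide, from unlabelled data alone, whether there is any labelling on which $A$ beats the current list. For a nonempty finite set $F$ of classifiers, define the *deficit*

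$$\Delta(\eta)=\min_{g\in F}\mathcal E(g;\mu,\eta)-R_A(n,m;\mu,\eta).$$

**Lemma 4.** *Let $|F|\le L$ and $\delta\in(0,1)$. From $Cn^2\varepsilon^{-4}(n+\log L)\log(2/\delta)$ independent unlabelled blocks, one can compute a function $\hat\eta:\mathbb R^p\to[-1,1]$ and a number $\hat\Delta$ such that, with probability at least $1-\delta$,*

$$\Delta(\hat\eta)\ge\hat\Delta-\varepsilon\qquad\text{and}\qquad\hat\Delta\ge\sup_\eta\Delta(\eta)-3\varepsilon .$$

*Proof.* Write $a(\eta)$ for the right side of (1), so that $2\Delta(\eta)=a(\eta)-\max_{g\in F}\langle\eta,g\rangle_\mu$.

*Directions of improvement.* Given a block and $y=(y_0,\dots,y_n)\in\{-1,1\}^{n+1}$, let $\phi_{0,y}=A((x_k,y_k)_{1\le k\le n},U)$. For $1\le i\le n$, let

$$\phi_{i,y}(x)=\frac{y_0}2\big(A_{i,x,+1}(x_0)-A_{i,x,-1}(x_0)\big),$$

where $A_{i,x,c}$ is the output of $A$ when $(x_i,y_i)$ is replaced by $(x,c)$. These functions take values in $[-1,1]$, and there are at most $(n+1)2^{n+1}$ of them.

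Fix two functions $\eta,\zeta$ with values in $[-1,1]$. Draw a block, and draw $i$ uniformly from $\{0,\dots,n\}$. Draw the $y_k$ independently, with mean $\eta(x_k)$ for $k<i$ and $\zeta(x_k)$ for $k\ge i$. Replacing $\zeta$ by $\eta$ in (1) at $x_0,\dots,x_n$ in turn gives the telescoping identity

$$a(\eta)-a(\zeta)=(n+1)\,\mathbb E\langle\eta-\zeta,\phi_{i,y}\rangle_\mu .$$

If $g\in F$ maximizes $\langle\zeta,g\rangle_\mu$, it follows that

$$2\Delta(\eta)-2\Delta(\zeta)\le(n+2)\,\mathbb E\langle\eta-\zeta,\psi\rangle_\mu,\qquad\psi=\frac{(n+1)\phi_{i,y}-g}{n+2},\tag{5}$$

and $|\psi|\le1$.

*A finite set of candidates.* Take $T=\lceil Cn^2\varepsilon^{-2}\log(2/\delta)\rceil$ blocks. Consider all paths

$$\zeta_1=0,\qquad\zeta_{k+1}=\operatorname{clip}(\zeta_k+T^{-1/2}\psi_k),$$

where $\psi_k$ has the form in (5) for the $k$-th block and arbitrary $i$, $y$ and $g\in F$. Let $H$ be the set of all $\zeta_k$, $k\le T$, on these paths. It is computed without labels, and $\log|H|\le CT(n+\log L)$.

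For the analysis only, fix $\eta^*$ with $\Delta(\eta^*)\ge\sup\Delta-\varepsilon$. Follow the random path on which $(i,y,g)$ is chosen at step $k$ as in (5), for the pair $(\eta^*,\zeta_k)$. Put $X_k=\langle\eta^*-\zeta_k,\psi_k\rangle_\mu\in[-2,2]$. We have

$$\|\eta^*-\zeta_{k+1}\|_\mu^2\le\|\eta^*-\zeta_k\|_\mu^2-2T^{-1/2}X_k+T^{-1},$$

so $\sum_{k\le T}X_k\le\sqrt T$. By (5) and the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$,

$$\frac2T\sum_{k\le T}\big(\Delta(\eta^*)-\Delta(\zeta_k)\big)\le(n+2)\frac{1+\sqrt{8\log(2/\delta)}}{\sqrt T}\le2\varepsilon .$$

On this event, $\max_H\Delta\ge\sup\Delta-2\varepsilon$.

*Estimation.* For $\zeta\in H$ and $g\in F$, a fresh block gives unbiased estimates in $[-1,1]$ of $a(\zeta)$ and $\langle\zeta,g\rangle_\mu$, namely the bracket in (1) and $\zeta(x_0)g(x_0)$. Average them over $C\varepsilon^{-2}\log(4|H|(L+1)/\delta)$ blocks. With probability at least $1-\delta/2$, all the averages are within $\varepsilon$ of their means, and so are the resulting estimates of $\Delta$ on $H$. Let $\hat\eta$ maximize the estimated deficit, and let $\hat\Delta$ be its estimate. ∎

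*Proof of Theorem 2.* Use $\mathcal F$ with $\theta=\varepsilon$ and $K=\lceil\varepsilon^{-2}\rceil$. Put

$$N=\lceil K2^n/\varepsilon\rceil,\qquad r=\lceil\varepsilon^{-1}\log(1/\varepsilon)\rceil,\qquad L=(N+1)^K+Nr2^n .$$

The list starts as $(0)$, together with an empty sequence of *witnesses*. Stage $i=0,1,\dots$ uses fresh unlabelled points. It applies Lemma 4 to the current list, with unlabelled size $2^i$ and $\delta_i=\varepsilon/((i+1)(i+2))$, and it draws $r$ further blocks. If $\hat\Delta>4\varepsilon$ and fewer than $N$ witnesses have been recorded, it makes the following update.

* Record $\hat\eta$ as the next witness $\eta_j$.
* Append the new elements of $\mathcal F(\eta_1,\dots,\eta_j)$ to the list.
* Append the outputs of $A$ on all $2^n$ labellings of each of the $r$ blocks.

This is a list rule of size $L$. Let $M$ be Algorithm 1 applied to it. By Lemma 2, $M$ is monotone. Since $\log L\le C\varepsilon^{-2}(n+\log(1/\varepsilon))$, the stated number of labels suffices.

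Suppose that $A$ is $\varepsilon$-monotone at $\mu$. With probability at least $1-\varepsilon$, every application of Lemma 4 succeeds. We claim that fewer than $N$ witnesses are then ever recorded.

Otherwise, let $m_1<\dots<m_N$ be the unlabelled sizes at their stages, and put $\tau_j=R_A(n,m_j;\mu,\eta_j)+2\varepsilon$. Each witness had deficit above $3\varepsilon$, so Lemma 3 gives $S_\mu((\eta_j,\tau_j)_{j\le N})\le K-1$. But $R_A(n,m_N;\mu,\eta_j)\le\tau_j-\varepsilon$ for all $j$, so Lemma 1 gives $S_\mu\ge\varepsilon2^{-n}N\ge K$. This contradiction proves the claim.

Now fix $\eta$ and $m$. Let $i=\lceil\log_2m\rceil$ and $\rho=R_A(n,2^i;\mu,\eta)$, so that $\rho\le R_A(n,m;\mu,\eta)+\varepsilon$. By the Markov bound in Lemma 1, each of the $r$ blocks of stage $i$ has, with probability at least $\varepsilon$, a labelling whose output has error at most $\rho+\varepsilon$. At least one of them does, except with probability $(1-\varepsilon)^r\le\varepsilon$.

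If stage $i$ updates, that output enters the list. If it does not, then $\hat\Delta\le4\varepsilon$ by the claim, so $\Delta(\eta)\le7\varepsilon$. Thus, with probability at least $1-2\varepsilon$, the list after stage $i$ contains a classifier with error at most $\rho+7\varepsilon$. Lemma 2 bounds the expected error of $M$ by $\rho+10\varepsilon$ from then on.

Finally, stage $j$ uses at most $Cn^3\varepsilon^{-7}\log(j+2)$ blocks, each of $2^j+n+1\le3n2^j$ points. Summing over $j\le i$ gives the condition on $m'$. ∎

## 4. APPLICATION TO THE CLASSICAL ASSUMPTIONS

We consider four specifications in $\mathbb R^p$, $p\ge2$. In each, the marginals are required to have Lebesgue densities.

* **Gaussian mixtures, $\mathcal S_{\rm gmm}$.** The two classes are equiprobable nondegenerate Gaussians with arbitrary means and covariances, and $t$ is the Bayes error. This contains the model of [1].
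* **Centered similarities, $\mathcal S_{\rm ctr}$.** Fix a bounded continuous positive semidefinite kernel $w(x,x')=\langle\chi(x),\chi(x')\rangle$, such as $e^{-\|x-x'\|^2/p}$. Put $\bar\chi_\mu=\int\chi\,d\mu$. The operator on $L^2(\mu)$ with kernel $\langle\chi(x)-\bar\chi_\mu,\chi(x')-\bar\chi_\mu\rangle$ is the population form of the matrix $PWP$ of [1]. We take every $\mu$ for which its largest eigenvalue is simple, with an eigenfunction $\xi_\mu$ that is nonzero $\mu$-almost everywhere. The function $\eta$ is arbitrary, and $t$ is the smaller of the errors of $\pm\operatorname{sign}\xi_\mu$.
* **Maximum margin, $\mathcal S_{\rm mar}$.** The support of $\mu$ lies in the unit ball. The margin $\min_{x\in\operatorname{supp}\mu}|v^{\sf T}x|$ has a positive maximum over unit vectors $v$, attained at a unique pair $\pm v$. The labels are $\eta=\pm\operatorname{sign}(v^{\sf T}x)$, and $t=0$.
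* **Clusters, $\mathcal S_{\rm clu}$.** The support of $\mu$ lies in $[0,1]^p$ and has exactly two connected components. The function $\eta$ equals $1$ on one of them and $-1$ everywhere else, and $t=0$.

**Theorem 3.** *Fix $\varepsilon\in(0,1/2)$.*

*(i) For $\mathcal S_{\rm gmm}$ and $\mathcal S_{\rm ctr}$, $D_\varepsilon\le2$ and $n^*(\varepsilon)\le C\varepsilon^{-4}\log(1/\varepsilon)$ in every dimension.*

*(ii) For $\mathcal S_{\rm mar}$, both $\log D_\varepsilon$ and $n^*(\varepsilon)$ are $\Theta(p)$ as $p\to\infty$, with constants depending on $\varepsilon$.*

*(iii) For $\mathcal S_{\rm clu}$, $D_\varepsilon=n^*(\varepsilon)=\infty$.*

*(iv) Without monotonicity, one label suffices to drive the error to zero on $\mathcal S_{\rm mar}$, and also on $\mathcal S_{\rm clu}$.*

By (i), a Gaussian model can be exploited with a few labels in such a way that unlabelled data never hurt, however wrong the model is. One might expect the harm in (ii) and (iii) to be confined to laws that violate the assumption. The next result shows that it is not.

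**Theorem 4.** *Let $\beta\in(0,1/2)$. Let $\mathcal S=\mathcal S_{\rm clu}$ with $n$ arbitrary, or $\mathcal S=\mathcal S_{\rm mar}$ with $2^{n+2}\le\beta^3e^{\beta^4p/64}$. Suppose that a learner $A$ meets $\mathcal S$ within $\alpha$ with $n$ labels. Then for every $k$ there are $(\mu,f,0)\in\mathcal S$ and $m_1<m_1'<\dots<m_k<m_k'$ such that, for all $i\le k$,*

$$R_A(n,m_i;\mu,f)<\alpha+\beta,\qquad R_A(n,m_i';\mu,f)>\tfrac12-2\beta .$$

Both proofs use the following construction. Let $B$ be the unit ball for $\mathcal S_{\rm mar}$ and the unit cube for $\mathcal S_{\rm clu}$. Let $\mu_0$ be uniform on $B$, and let $\mathcal D$ be the set of laws on $B$ with a density.

**Lemma 5.** *Let $\beta\in(0,1/2)$. Let $N=\lfloor e^{\beta^4p/64}\rfloor$ for $\mathcal S=\mathcal S_{\rm mar}$, and let $N$ be arbitrary for $\mathcal S=\mathcal S_{\rm clu}$. There are $f_1,\dots,f_N:\mathbb R^p\to\{-1,1\}$ with the following properties.*

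*(a) For all $\mu\in\mathcal D$, $j\le N$ and $\delta>0$, some $(\nu,f,0)\in\mathcal S$ has $d(\mu,\nu)<\delta$ and $\nu(f\ne f_j)<\delta$.*

*(b) If $d(\mu,\mu_0)<\beta^2/8$, then each classifier $g$ has $\langle g,f_j\rangle_\mu\ge\beta$ for at most $2/\beta^2$ indices $j$.*

*Proof.* In (a), we may assume that $\mu$ has a positive density on $B$, by first mixing it with a small amount of $\mu_0$.

*Margin.* Draw $v_1,\dots,v_N$ independently and uniformly from $\{\pm p^{-1/2}\}^p$. By Hoeffding's inequality and a union bound, with positive probability $|v_i^{\sf T}v_j|\le\beta^2/4$ for all $i\ne j$. Fix such vectors and put $f_j=\operatorname{sign}(v_j^{\sf T}x)$. Then

$$|\langle f_i,f_j\rangle_{\mu_0}|=\tfrac2\pi|\arcsin(v_i^{\sf T}v_j)|\le\beta^2/4 .$$

Let $\nu$ be $\mu$ conditioned on $|v_j^{\sf T}x|\ge\gamma$. The margin of $v_j$ is $\gamma$. Every unit vector other than $\pm v_j$ has a smaller margin, since $\gamma v_j$ lies in the support. So $(\nu,f_j,0)\in\mathcal S$, and $d(\mu,\nu)\to0$ as $\gamma\to0$.

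*Clusters.* Let $f_j(x)=(-1)^{\lfloor2^jx_1\rfloor}$. These functions are orthogonal under $\mu_0$. Let $I^\pm$ be the union of the dyadic intervals of length $2^{-j}$ on which $f_j=\pm1$, each shortened by $\gamma$ at both ends and taken closed. For small $\gamma$, consider the interlocking combs

$$Q^+=\big(I^+\times[0,1-2\gamma]\big)\cup\big([0,1]\times[0,\gamma]\big),\qquad Q^-=\big(I^-\times[2\gamma,1]\big)\cup\big([0,1]\times[1-\gamma,1]\big),$$

each multiplied by $[0,1]^{p-2}$. They are disjoint, compact and connected, and each is the closure of its interior. Let $\nu$ be $\mu$ conditioned on $Q^+\cup Q^-$, and let $f=1$ on $Q^+$ and $f=-1$ elsewhere. Then $(\nu,f,0)\in\mathcal S$. By absolute continuity, $d(\mu,\nu)$ and $\nu(f\ne f_j)$ tend to $0$ with $\gamma$.

*Property (b).* In both cases, $|\langle f_i,f_j\rangle_\mu|\le\beta^2/2$ for $i\ne j$. If $q$ indices have $\langle g,f_j\rangle_\mu\ge\beta$, the Cauchy–Schwarz inequality applied to the sum of these $f_j$ gives $q^2\beta^2\le q+q^2\beta^2/2$. Hence $q\le2/\beta^2$. ∎

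*Proof of Theorem 4.* The hypotheses allow us to apply Lemma 5 with $N\ge2^{n+1}\beta^{-3}$. Work in $\mathcal U=\{\mu\in\mathcal D:d(\mu,\mu_0)<\beta^2/8\}$, with the topology of $d$. Each function $R_{m,j}(\mu)=R_A(n,m;\mu,f_j)$ is continuous. A coupling of the labels also gives, for all $m$ and all $\{-1,1\}$-valued $f,f'$,

$$|R_A(n,m;\nu,f)-R_A(n,m;\nu,f')|\le(n+1)\,\nu(f\ne f').\tag{6}$$

Let $O\subset\mathcal U$ be nonempty and open. We can shrink it in two ways.

*A good time.* For any prescribed $j$, there are arbitrarily large $m$ for which $R_{m,j}<\alpha+\beta$ on a nonempty open subset of $O$. Indeed, (a) gives $(\nu,f,0)\in\mathcal S$ with $\nu\in O$ and $(n+1)\nu(f\ne f_j)<\beta/2$. For large $m$ the error on $(\nu,f)$ is below $\alpha+\beta/2$. Now apply (6) and continuity.

*A bad time.* For any prescribed $m$, there is a $j$ for which $R_{m,j}>\frac12-2\beta$ on a nonempty open subset of $O$. Indeed, fix $\mu\in O$. Given the sample points, there are at most $2^n$ outputs, and (b) applies to each. Therefore

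$$\sum_{j\le N}\big(1-2R_{m,j}(\mu)\big)\le N\beta+2^{n+1}\beta^{-2}\le2N\beta ,$$

so $R_{m,j}(\mu)\ge\frac12-\beta$ for some $j$. Again we conclude by continuity.

A *cycle* consists of a good time for each of $j=1,\dots,N$, followed by a bad time. Starting from $\mathcal U$, perform $kN$ cycles, with increasing sample sizes and nested open sets. Some index $j$ is the bad index of at least $k$ cycles. Every $\mu$ in the last open set then satisfies the $2k$ required strict inequalities with the labelling $f_j$. By (a), continuity and (6), they also hold for some $(\nu,f,0)\in\mathcal S$. ∎

*Proof of Theorem 3.* (i) We show that each $\mu\in\mathcal M$ has a neighbourhood $O$ and a classifier $g$ such that

$$\min_{\pm}\mathcal E(\pm g;\nu,\eta)<t+\varepsilon\quad\text{for all }(\nu,\eta,t)\in\mathcal S\text{ with }\nu\in O.\tag{7}$$

This suffices. The Statistician takes the $O$ and $g$ attached to $\mu_1$, replies inside $O$, and in each round shrinks the reply so that the strict inequality (7) for that move persists. One of $\pm g$ then solves at least half of the problems under $\mu_N$. So $D_\varepsilon\le2$ for every $\varepsilon$, and Theorem 1 bounds $n^*(\varepsilon)$.

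For $\mathcal S_{\rm gmm}$, suppose that balanced Gaussian mixtures converge weakly to $\mu$. Their components are tight, so their parameters converge along subsequences. The limiting components are nondegenerate because $\mu$ has a density. They are the components of $\mu$, since a finite Gaussian mixture determines its mixing distribution [22].

The weak topology is metrizable. Hence, in some weak neighbourhood of $\mu$, every joint law of the model is within total variation less than $\varepsilon/2$ of a fixed joint law with marginal $\mu$, up to exchanging the labels. Weakly open sets are open in the sense of (2), and (7) holds with $g$ the Bayes rule of that fixed law.

For $\mathcal S_{\rm ctr}$, we may take $\xi_\mu(x)=\langle e_\mu,\chi(x)-\bar\chi_\mu\rangle$, where $e_\mu$ is the leading unit eigenvector of the covariance operator $\Sigma_\mu$ of $\chi(x)$. This operator has the same nonzero spectrum as the centered kernel operator. The quantities

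$$\|\bar\chi_\nu-\bar\chi_\mu\|^2=\iint w\,d(\nu-\mu)^{\otimes2},\qquad\Big\|\int\chi\otimes\chi\,d(\nu-\mu)\Big\|_{\rm HS}^2=\iint w^2\,d(\nu-\mu)^{\otimes2}$$

are continuous in $\nu$ for the topology (2). So are $\bar\chi_\nu$ and $\Sigma_\nu$. Since the leading eigenvalue is simple, so is $e_\nu$ up to sign.

Choose $\gamma>0$ with $\mu(|\xi_\mu|\le\gamma)<\varepsilon$. In a neighbourhood of $\mu$ we have both $\nu(|\xi_\mu|\le\gamma)<\varepsilon$ and $\min_\pm\sup_x|\xi_\nu(x)\mp\xi_\mu(x)|<\gamma$. This gives (7) with $g=\operatorname{sign}\xi_\mu$.

(ii) and (iii). Apply Lemma 5 with $\beta=\frac12-\varepsilon$, and let $\delta=\beta^2/8$. By (a), applied to the previous marginal (to $\mu_0$ in the first round), Nature can play in round $j$ a triple $(\mu_j,f_j',0)$ with $d(\mu_j,\mu_0)<\delta$ and $\mu_j(f_j'\ne f_j)<\delta$. Then $\mu_N(f_j'\ne f_j)<3\delta$. A classifier $g$ that solves problem $j$ under $\mu_N$ has

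$$\langle g,f_j\rangle_{\mu_N}\ge2\beta-6\delta\ge\beta .$$

By (b), $D_\varepsilon\ge\beta^2N/2$. This is unbounded for $\mathcal S_{\rm clu}$ and exponential in $p$ for $\mathcal S_{\rm mar}$. The lower bounds on $n^*(\varepsilon)$ follow from Theorem 4 with $\alpha=\varepsilon$ and $\beta=(\frac12-\varepsilon)/3$.

For the upper bounds in (ii), a class of VC dimension $p$ has, under any distribution, an $\varepsilon$-cover for the probability of disagreement of size at most $e(p+1)(2e/\varepsilon)^p$ [23]. Applied to homogeneous halfspaces under $\mu_N$, this size bounds Nature's score. Theorem 1 then bounds $n^*(\varepsilon)$.

(iv) Almost surely, the unlabelled sample becomes dense in the compact support of $\mu$. For $\mathcal S_{\rm mar}$, the empirical margin converges uniformly to the true margin. Its maximizer over a fixed finite $1/m$-net of the sphere therefore tends to $\pm v$, and eventually splits the support correctly.

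For $\mathcal S_{\rm clu}$, suppose that the sample is $\delta$-dense, with $3\delta$ smaller than the distance between the components. The sample points of each component are then connected by edges of length at most $2\delta$. Removing the longest edge of a minimum spanning tree separates the two components, and the nearest sample point extends this split to the whole support.

In both cases one label fixes the orientation, and the expected error tends to zero by dominated convergence. ∎

## 5. CONCLUDING REMARKS

The requirement put forward in [1] can be met exactly, with finitely many labels at each accuracy, for precisely those specifications with densities whose depth is finite at every scale. The Gaussian model and the centered spectral target have depth at most 2 because their answers vary continuously with the marginal. The connectivity of the support and the hard margin can be overturned by moving an arbitrarily small mass, and this forces degradation on any algorithm that pursues them with too few labels. This cause of failure is distinct from the distance concentration identified in [1], and is present in dimension two.

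The two sides of Theorem 1 differ by a polynomial in $1/\varepsilon$ and a constant rescaling of $\varepsilon$, and we have not optimized the exponents. The learners are built for a prescribed accuracy and leave labels beyond their budget unused. The general constructions are not computationally efficient. Sharp dependence on $\varepsilon$, efficient list rules and the multiclass case remain open.
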